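\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Prob}{{\bf P}}
\DeclareMathOperator{\E}{{\bf E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Variance Reduction for Monotone Functions in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building on work of Lemieux, Wnuk and Gnewuch showed that randomly shifted and jittered rank-1 lattices are never worse than Monte Carlo for functions monotone in each variable. We determine how much can be gained on such functions. For bounded monotone integrands we find the minimal mean square error of linear, of nonadaptive and of adaptive randomized algorithms, up to absolute constants, for every number of points $N$ and every dimension $d$. A shifted and jittered rank-1 lattice becomes optimal among all linear algorithms once at most half of the generating vectors are discarded. As long as $\log N=o(\sqrt d\log d)$, no sampling scheme improves on the worst-case variance of Monte Carlo even by a constant factor. Nonlinear algorithms start to gain at $\log N\approx\sqrt d$, and adaption squares their gain. In particular, adaption helps in every dimension, as conjectured by Kunsch.
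\end{abstract}

\section{Introduction}

The Monte Carlo (MC) estimator approximates the integral $I(f)$ of a function $f:[0,1]^d\to[0,1]$ by the average of its values at $N$ independent uniform points. Its variance is at most $1/(4N)$ in every dimension. One hopes to do better with a \emph{sampling scheme}, that is, with exchangeable uniform points that depend on each other.

Monotone functions are the classical test case. Lemieux \cite{Lem18} proved that certain negatively dependent schemes, among them scrambled $(0,m,2)$-nets, never have larger variance than MC on these functions. Wnuk and Gnewuch \cite{WG19} obtained the same guarantee in arbitrary dimension for randomly shifted and jittered (RSJ) rank-1 lattices; see also \cite{WGH19}. These results say that nothing is lost. They leave open how much can be won, and by which scheme. In this paper we answer both questions.

We need some terminology. Let $\M_d$ be the set of Borel functions $f:[0,1]^d\to[0,1]$ that are nondecreasing in each variable. The error of a randomized algorithm $A$ that uses at most $N$ function values is
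$$e(A)=\sup_{f\in\M_d}\big(\E(Af-I(f))^2\big)^{1/2}.$$
We call $A$ \emph{nonadaptive} if its random nodes $p_j$ do not depend on $f$. We call it \emph{linear} if, in addition, $Af=w_0+\sum_{j=1}^Nw_jf(p_j)$ with random real weights that do not depend on $f$. Every sampling scheme gives a linear algorithm. Let $e_{\rm lin}$, $e_{\rm non}$ and $e_{\rm ada}$ be the infima of $e(A)$ over linear, nonadaptive and arbitrary algorithms. For $N\ge2$ put
$$k=\min\Big\{r\in\mathbb N:\binom{d+r}{d}\ge N\Big\},\qquad k_*=d\,(N^{1/d}-1),$$
$$\gamma=\min\{1,\sqrt d/k\},\qquad \gamma_*=\min\{1,\sqrt d/k_*\}.$$
Throughout, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ are absolute. Our main result is that for all $N\ge2$ and $d\ge1$
\begin{equation}\label{main}
e_{\rm lin}^2\asymp\frac{\gamma}{N},\qquad e_{\rm non}^2\asymp\frac{\gamma_*}{N},\qquad e_{\rm ada}^2\asymp\frac{\gamma_*^2}{N}.
\end{equation}
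It is the combination of Theorems \ref{LatUp}, \ref{LinLow}, \ref{GenLow} and \ref{GenUp}. The first rate is attained by an RSJ rank-1 lattice whose generating vector is drawn from an explicit set.

For $N\le2^d$ one has $k\asymp1+\log N/\log(2d/\log N)$ and $k_*\asymp\log N$. So nonlinear algorithms beat all linear ones by a factor that can be as large as $\log d$ in the mean square error, even without adaption. We also show that $4Ne_{\rm lin}^2\to1$ if $N\to\infty$ and $\log N=o(\sqrt d\log d)$. In this range the worst-case bound that follows from \cite{WG19} is optimal among all sampling schemes, including its constant. For $N\ge2^d$ formula \eqref{main} reads
$$e_{\rm lin}^2\asymp e_{\rm non}^2\asymp d^{-1/2}N^{-1-1/d},\qquad e_{\rm ada}^2\asymp d^{-1}N^{-1-2/d}.$$

Let us compare this with earlier work. Novak \cite{Nov92} settled the case $d=1$. For fixed $d\ge2$ Papageorgiou \cite{Pap93} found the order $N^{-1/2-1/d}$ of $e_{\rm ada}$ and the upper bound $N^{-1/2-1/(2d)}$ for $e_{\rm non}$, with constants depending on $d$. Kunsch \cite[Section 2.1]{Kun19} posed the problem of finding a lower bound for $e_{\rm non}$ that separates the two, and conjectured that adaption helps. Formula \eqref{main} confirms this. Deterministic algorithms suffer from the curse of dimensionality \cite{HNW11}. The scale $\exp(\sqrt d)$ is known, up to logarithms in the exponent, from learning and approximating monotone functions \cite{Bla24,BT96,Kun19}.

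Our proofs borrow several ideas. Drawing a generating vector from a large set of good ones is as in \cite{KKNU19}. That monotone functions have total influence of order at most $\sqrt d$ is the basis of \cite{BT96}. Our hard integrands are a Poisson version of Talagrand's random monotone functions \cite{Tal96}, arranged in layers as in \cite{Bla24}. We combine them with the trace--rank inequality, which was recently used for the star discrepancy in \cite{Dic26}. The sources of the tools in Section \ref{Nonlin} are named there.

We make no attempt to optimize constants. We count function values only, and the algorithms of Section \ref{Nonlin} are not meant to be computationally efficient.

\section{Pruned Rank-1 Lattices}

We write $B(r)=\binom{d+r}{d}$, so that $B(k-1)<N\le B(k)$. We use $|\cdot|$ for both cardinality and volume, and $|x|_1=\sum_i|x_i|$.

\subsection{The Sampling Scheme}

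Let $N$ be prime and identify $\Z_N$ with $\{0,\ldots,N-1\}$. The RSJ rank-1 lattice with generating vector $g\in(\Z_N\setminus\{0\})^d$ consists of the points
$$p_j=\frac{\big((jg+S)\bmod N\big)+U_j}{N},\qquad j=1,\ldots,N,$$
in random order. Here $S$ is uniform on $\Z_N^d$, the $U_j$ are uniform on $[0,1)^d$, and all are independent. In \cite{WG19} the vector $g$ is uniform as well.

Let $F(y)$ be the mean of $f$ on the cell $(y+[0,1)^d)/N$, and let $\widehat F(h)=N^{-d}\sum_yF(y)e^{-2\pi i h\cdot y/N}$ for $h\in\Z_N^d$. We also regard $F$ as a $1$-periodic step function. Given $g$, the estimator $\mu f=N^{-1}\sum_jf(p_j)$ is unbiased. Conditioning on $S$ yields
\begin{equation}\label{var}
\Var(\mu f\mid g)=\sum_{h\ne0,\ h\cdot g\equiv0}|\widehat F(h)|^2+\frac1N\|f-F\|_2^2 .
\end{equation}
Let $|h_i|$ be the distance from $h_i$ to $N\Z$, and put
$$X_M(h)=|\{i:|h_i|\ge M\}|,\qquad \ell_m(h)=\sum_{j\ge0}X_{2^jm}(h).$$
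If $k\ge24d$, let $m=\lfloor k/(24d)\rfloor$ and $L=d$. Otherwise let $m=1$ and $L=\lfloor(\min\{d,k-1\}-1)/2\rfloor$. Put $H=\{h\ne0:\ell_m(h)\le L\}$, and call $g$ \emph{good} if $h\cdot g\not\equiv0\pmod N$ for all $h\in H$. The \emph{pruned RSJ rank-1 lattice} uses a uniformly chosen good generating vector.

\begin{lemma}\label{count}
At least half of all generating vectors are good.
\end{lemma}
\begin{proof}
For $h\ne0$ and uniform $g$ we have $\Prob(h\cdot g\equiv0)\le1/(N-1)$. So it suffices to show $|H|\le B(k-1)/2$. If $k=1$, then $H$ is empty. In one coordinate, $\ell_m$ takes the value $0$ at most $2m-1$ times and a value $j\ge1$ at most $2^jm$ times.

For $2\le k<24d$ this gives $|H|\le2^LB(L)$. Since $B(r)\ge2B(r-1)$ for $r\le d$, we have $B(k-1)\ge B(2L+1)\ge2^{L+1}B(L)$.

For $k\ge24d$ we get $|H|\le4^d\sum_h4^{-\ell_m(h)}\le(12m)^d\le2^{-d}(k/d)^d$, and $(k/d)^d\le B(k-1)$.
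\end{proof}

\subsection{Variance for Monotone Functions}

\begin{lemma}\label{spec}
For $f\in\M_d$ and $M\in\mathbb N$,
$$\sum_h|\widehat F(h)|^2X_M(h)\lesssim\sqrt{d/M},\qquad \sum_h|\widehat F(h)|^2X_M(h)^2\lesssim d^{3/2}/M.$$
\end{lemma}
\begin{proof}
Let $r=\lceil N/M\rceil$, and let $\delta_1,\ldots,\delta_d$ be independent and uniform on $\{0,1/N,\ldots,(r-1)/N\}$. Then $\delta_i<1/M$. Put $\Delta_iF(x)=F(x+\delta_ie_i)-F(x)$. If $|h_j|\ge M$, then $|\E e^{2\pi ih_j\delta_j}|\le N/(2r|h_j|)\le1/2$, so $\E|e^{2\pi ih_j\delta_j}-1|^2\ge1$. By Parseval's identity,
$$\sum_h|\widehat F|^2X_M\le\E\sum_i\|\Delta_iF\|_2^2,\qquad \sum_h|\widehat F|^2X_M(X_M-1)\le\E\sum_{i\ne j}\|\Delta_i\Delta_jF\|_2^2 .$$

Fix the $\delta_i$. Let $\sigma_i$ be $1$-periodic, equal to $1$ on $[0,1-\delta_i)$ and to $-1$ on $[1-\delta_i,1)$. Monotonicity gives $|\Delta_iF(x)|=\sigma_i(x_i)\Delta_iF(x)$. For a bounded periodic $w\ge0$ put $\varphi_i(u)=(w\sigma_i)(u-\delta_i)-(w\sigma_i)(u)$. The functions $\varphi_i(x_i)$ have mean zero and hence are orthogonal. Therefore
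\begin{equation}\label{parts}
\sum_i\int w(x_i)|\Delta_iF|=\int\big(F-\tfrac12\big)\sum_i\varphi_i(x_i)\le\frac{\sqrt d}2\max_i\|\varphi_i\|_2 .
\end{equation}
For $w=1$ we have $\|\varphi_i\|_1\le4/M$ and $\|\varphi_i\|_2^2\le8/M$. As $|\Delta_iF|\le1$, this shows
\begin{equation}\label{first}
\sum_h|\widehat F|^2X_M\lesssim\min\{\sqrt{d/M},\,d/M\}.
\end{equation}

Next let $\rho(u)$ be the distance from $u$ to $\Z$, and take $w=\min\{1,\rho/b\}$ with $0<b\le1/2$. Then
$$\|\varphi_i\|_2\le\delta_i\|w'\|_2+4\|w\one_{[1-\delta_i,1)}\|_2\le5/(M\sqrt b).$$
By symmetry it suffices to integrate $|\Delta_i\Delta_jF|^2$ over $\{\rho(x_j)\le\rho(x_i)\}$. We use $|\Delta_i\Delta_jF(x)|^2\le2|\Delta_iF(x)|+2|\Delta_iF(x+\delta_je_j)|$. Fix $j$ and $x_j$, and apply \eqref{parts} in the other variables with $b=\rho(x_j)$. The sum over $i\ne j$ is $\lesssim\sqrt d/(M\sqrt{\rho(x_j)})$. Integrating over $x_j$ and summing over $j$ gives $\sum_{i\ne j}\|\Delta_i\Delta_jF\|_2^2\lesssim d^{3/2}/M$. Together with \eqref{first} this proves the lemma.
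\end{proof}

\begin{theorem}\label{LatUp}
For prime $N$ and $f\in\M_d$ the pruned RSJ rank-1 lattice satisfies $\Var(\mu f)\lesssim\gamma/N$. Its variance is also at most twice the MC variance of $f$. For all $N\ge2$ we have $e_{\rm lin}^2\lesssim\gamma/N$.
\end{theorem}
\begin{proof}
By Lemma \ref{count}, pruning at most doubles the expectation of \eqref{var}. So the comparison with MC follows from \cite{WG19}. It settles the case $\gamma=1$, and we may assume $k\ge2$. Moreover,
$$\Var(\mu f)\le\frac2{N-1}\sum_{\ell_m(h)>L}|\widehat F(h)|^2+\frac1N\|f-F\|_2^2 .$$
If $k<24d$, then $L+1\ge k/48$, and $\sum_h|\widehat F|^2\ell_1\lesssim\sqrt d$ by Lemma \ref{spec}. If $k\ge24d$, the lemma and Minkowski's inequality give $\sum_h|\widehat F|^2\ell_m^2\lesssim d^{3/2}/m$. In both cases Markov's inequality bounds the sum over $\ell_m(h)>L$ by $C\sqrt d/k$.

Averaging over the cells in one coordinate changes $f$ by at most $1/(4N)$ in squared norm. These $d$ projections commute, so $\|f-F\|_2^2\le d/(4N)$. This is at most $1/k$, because $N>B(k-1)\ge d(k-1)$.

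For general $N$ use a prime $N'\in(N/2,N]$. Since $B(2r+1)\ge2B(r)$, passing from $N$ to $N'$ reduces $k$ by a factor of at most $3$.
\end{proof}

\section{Lower Bounds}

As usual, we bound the error from below by fixing the algorithm's randomness and averaging over random integrands.

\subsection{Random Monotone Functions}

Let $\theta>0$, and let $\nu$ be the measure on $[0,1]$ with $\nu([0,u])=e^{\theta u}$. For real $s$ let $Z_s$ be a Poisson process on $[0,1]^d$ with intensity $e^{-s}\nu^{\otimes d}$. Let $n_s(x)$ be the number of its points $z\le x$, counted with multiplicity. This is a Poisson variable with mean $\lambda_s(x)=\exp(\theta|x|_1-s)$. For the coordinatewise minimum $x\wedge y$ we have
\begin{equation}\label{wedge}
\lambda_s(x\wedge y)=\sqrt{\lambda_s(x)\lambda_s(y)}\,e^{-\theta|x-y|_1/2}.
\end{equation}
Hence the random function $\one_{\{n_s\ge1\}}\in\M_d$ has the covariance
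\begin{equation}\label{cov}
e^{-\lambda_s(x)-\lambda_s(y)}\big(e^{\lambda_s(x\wedge y)}-1\big)=\sum_{j\ge1}a_{s,j}(x)a_{s,j}(y)e^{-j\theta|x-y|_1/2},
\end{equation}
where $a_{s,j}=e^{-\lambda_s}\lambda_s^{j/2}/\sqrt{j!}$. Every summand is a positive semidefinite kernel.

The \emph{layers} $W_s=\{1\le\lambda_s<e\}$, $s\in\Z$, partition the cube. By Chebyshev's inequality the set $\{x:||x|_1-d/2|\le\sqrt d/2\}$ has volume at least $2/3$. We fix
$$J\le\theta\sqrt d+2$$
layers that cover it, and sums over $s$ run over these. Define $f_s\in\M_d$ to be $0$ where $\lambda_s<1$, to be $\one_{\{n_s\ge1\}}$ on $W_s$, and to be $1$ where $\lambda_s\ge e$. We will also use the elementary bound
\begin{equation}\label{row}
\sup_u\int_0^1e^{-b|u-v|}\,dv=\frac{1-e^{-b/2}}{b/2}\le\frac1{1+b/4}.
\end{equation}

\subsection{Linear Algorithms}

Let $\Lambda(b)$ be the sum of the $N$ largest eigenvalues of the integral operator on $L^2([0,1]^d)$ with kernel $e^{-b|x-y|_1}$.

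\begin{lemma}\label{eig}
Let $r\ge k$ be an integer. Then $\Lambda(300(d+r)/d)\le1/20$. If $r\le10^{-4}d$, then $\Lambda(100r/d)\le e^{-3r}\le1/20$.
\end{lemma}
\begin{proof}
The operator is the $d$-th tensor power of an operator $K$ with trace $1$ and, by \eqref{row}, norm at most $(1+b/4)^{-1}$. The first claim follows from $N\le(e(d+r)/d)^d$.

Now let $b=100r/d$ and write $\|K\|=1-\beta$. Testing with the constant function and using \eqref{row} gives $b/5\le\beta\le b/3$. Put $a=1/\log_2(1/b)\le1$. Then
$$\tr K^{1+a}\le1-\beta+\beta^{1+a}\le1-\beta/2\le e^{-b/10}.$$
We have $N\le(e(d+r)/r)^r\le(d/r)^{2r}$ and $1/b\ge\sqrt{d/r}$, so $N^a\le16^r$. H\"older's inequality yields $\Lambda(b)^{1+a}\le N^ae^{-bd/10}\le e^{-7r}$.
\end{proof}

\begin{lemma}\label{rank}
Let $\tau=\sum_{j=1}^Nw_j\delta_{p_j}-dx$ with real $w_j$. Let $a_1,\ldots,a_J$ be functions with values in $[0,c]$ and disjoint supports. Then
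$$\sum_s\iint a_s(x)a_s(y)e^{-2b|x-y|_1}\,d\tau\,d\tau\ge\frac1N\Big(\sum_s\big(I(a_s)+\tau(a_s)\big)-c\Lambda(b)\Big)_+^2 .$$
\end{lemma}
\begin{proof}
Choose unit vectors $\Phi(x)$ in a Hilbert space with $\langle\Phi(x),\Phi(y)\rangle=e^{-b|x-y|_1}$. Put
$$R_s=\sum_jw_ja_s(p_j)\,\Phi(p_j)\otimes\Phi(p_j),\qquad M_s=\int a_s\,\Phi\otimes\Phi .$$
The $s$-th double integral equals $\|R_s-M_s\|_{\rm HS}^2$. Let $P_s$ project onto the span of those $\Phi(p_j)$ with $a_s(p_j)\ne0$, and let $N_s$ be its rank. Then $\sum_sN_s\le N$ and
$$\sqrt{N_s}\,\|R_s-M_s\|_{\rm HS}\ge\tr P_s(R_s-M_s)=I(a_s)+\tau(a_s)-\tr P_sM_s .$$
Let $P$ project onto the span of all $\Phi(p_j)$. The operator $\int\Phi\otimes\Phi$ has the same nonzero eigenvalues as the integral operator. Hence $\sum_s\tr P_sM_s\le c\tr(P\int\Phi\otimes\Phi)\le c\Lambda(b)$. Now sum over $s$ and apply the Cauchy--Schwarz inequality.
\end{proof}

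\begin{theorem}\label{LinLow}
We have $e_{\rm lin}^2\gtrsim\gamma/N$. If $N\to\infty$ and $\log N=o(\sqrt d\log d)$, then $4Ne_{\rm lin}^2\to1$.
\end{theorem}
\begin{proof}
Consider a linear algorithm with error $\epsilon$, and write $Af-I(f)=w_0+\tau(f)$. If $a$ is a difference of two functions from $\M_d$, then $\E|\tau(a)|\le2\epsilon$. For a random integrand in $\M_d$ with covariance $\Gamma$ we have $\epsilon^2\ge\E\iint\Gamma\,d\tau\,d\tau$.

By Lemma \ref{eig} there is $b\lesssim k/d$ with $\Lambda(b)\le1/20$. Take $\theta=4b$ and $a_s=a_{s,1}\one_{W_s}$. On $W_s$ the function $a_s$ is nonincreasing with values in $[0.1,0.4]$. So both $\one_{\{\lambda_s\ge1\}}$ and $\one_{\{\lambda_s\ge1\}}-a_s$ belong to $\M_d$. We use the integrands $f_s$ and keep the first term of \eqref{cov}. Lemma \ref{rank} and Jensen's inequality give
$$J\epsilon^2\ge\frac1N\Big(\frac1{15}-2J\epsilon-\frac1{50}\Big)_+^2 .$$
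Thus $(\sqrt{NJ}+2J)\epsilon\ge1/25$. Since $J\lesssim1/\gamma\le k\le N$, the first claim follows.

In the situation of the second claim, $B(r)\ge(d/r)^r$ shows that $k=o(\sqrt d)$. Choose integers $r\ge k$ with $r\to\infty$ and $r=o(\sqrt d)$. Put $\theta=400r/d$ and $s=\theta d/2-\log\log2$, and use the integrand $\one_{\{n_s\ge1\}}$. As $\theta^2d\to0$, the function $\lambda_s$ tends to $\log2$ in measure. Each $a_{s,j}$ is a unimodal function of $\lambda_s$ with values in $[0,1]$, and hence a difference of two functions from $\M_d$. Because of MC we may assume $\epsilon^2\le1/(4N)$, so $\epsilon\to0$. For fixed $j$ Lemma \ref{eig} gives $\Lambda(j\theta/4)\to0$. Applying Lemma \ref{rank} to each term of \eqref{cov} separately, we obtain
$$\liminf N\epsilon^2\ge\sum_{j\ge1}\lim I(a_{s,j})^2=\frac14\sum_{j\ge1}\frac{(\log2)^j}{j!}=\frac14 .\qquad\qedhere$$
\end{proof}

\subsection{Arbitrary Algorithms}

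\begin{theorem}\label{GenLow}
We have $e_{\rm non}^2\gtrsim\gamma_*/N$ and $e_{\rm ada}^2\gtrsim\gamma_*^2/N$.
\end{theorem}
\begin{proof}
Take $\theta=8((10^4N)^{1/d}-1)$. Then $\theta\lesssim(k_*+1)/d$, and so $J\lesssim1/\gamma_*\le N$. For $z\in Z_s$ define the cell $C_z=\{x\in W_s:z\le x,\ n_s(x)=1\}$. The cells of all layers are disjoint. By \eqref{wedge} and \eqref{row},
$$\E\sum|C_z|\ge\tfrac23e^{1-e}>0.119,\qquad \E\sum|C_z|^2\le\sum_s\iint_{W_s^2}\lambda_s(x\wedge y)\le\frac e{10^4N}.$$
Put $\sigma=1/(40N)$ and fix a realization with $\sum|C_z|-\sum|C_z|^2/\sigma\ge0.1$. The cells of volume at most $\sigma$ then have total volume at least $4N\sigma$. List them layer by layer, and form $2N$ groups $G_i$ of consecutive cells with $\sigma\le|G_i|\le2\sigma$. At most $2N+J$ of the sets $G_i\cap W_s$ are nonempty.

Let $\xi_1,\ldots,\xi_{2N}$ be independent fair bits, and change $f_s$ to the value $\xi_i$ on $G_i\cap W_s$. The resulting function $f_{s,\xi}$ lies in $\M_d$, since points in different cells of one layer are incomparable.

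For adaptive algorithms use the integrand $J^{-1}\sum_sf_{s,\xi}$. A function value reveals at most one bit, and $\xi_i$ enters the integral with coefficient $|G_i|/J$. At least $N$ bits stay unknown. So the mean square error is at least $N\sigma^2/(4J^2)$.

For nonadaptive algorithms use $f_{s,\xi}$ with $s$ uniformly distributed. The nodes miss at least $N$ groups, and these groups do not depend on $s$. By the Cauchy--Schwarz inequality the mean square error is at least
$$\frac1{4J}\sum_s\sum_{i\text{ missed}}|G_i\cap W_s|^2\ge\frac{(N\sigma)^2}{4J(2N+J)}\gtrsim\frac1{JN}.\qquad\qedhere$$
\end{proof}

\section{Optimal Nonlinear Algorithms}\label{Nonlin}

We will enclose $f$ between smooth functions at several scales and estimate these functions from samples. The estimates provide a control variate. They also show where it is likely to be wrong, which is what adaption exploits. To obtain $k_*$ instead of $k$, we first need a bound for the metric entropy of the enclosing functions.

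\subsection{An Entropy Estimate}

The tools of this subsection are Friedgut's junta argument \cite{Fri98} and the decorrelation by conditioning of \cite{Mon08,RT12}. We write $\MI$ for mutual information in nats and use its standard properties \cite{CT06}.

For $F:\{0,1\}^n\to\mathbb R$ let $\widehat F(S)$ denote the Walsh coefficients. Let $\partial_iF$ be $F$ minus its average over the $i$-th variable. Norms refer to the uniform probability measure. Put
$$\Inf(F)=\sum_i\|\partial_iF\|_1,\qquad Q_\kappa(F)=\sum_S(1+1/\kappa)^{|S|}\widehat F(S)^2 .$$
For $\kappa\ge1$ let $\F_\kappa$ be the class of \emph{random} functions $F$, with finitely many possible outcomes, such that
$$\E\|F\|_4^4\le1,\qquad\E\Inf(F)\le\kappa,\qquad\E Q_\kappa(F)\le1 .$$
Define $D_F(R)=\inf\E\|F-G\|_2^2$, where $G$ ranges over random functions with finitely many outcomes and $\MI(F;G)\le R$. We think of $G$ as the output of a channel with input $F$, and we always use a channel that is optimal up to $2^{-\kappa}$. Replacing $G$ by $\E[F\mid G]$, we may assume $G\in\F_\kappa$. Finally, let $n_\kappa=2^{36\kappa^2}$.

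\begin{lemma}\label{few}
Let $\kappa\in\mathbb N$ and let $F\in\F_\kappa$ have $n$ variables. There is $F'\in\F_\kappa$ with $n_\kappa$ variables such that for all $R\ge1$
$$D_F\big(CR(\kappa^2+\log n)\big)\le D_{F'}(R)+C2^{-\kappa/2}.$$
\end{lemma}
\begin{proof}
Let $m=2^{12\kappa^2}$. Adding dummy variables, we may assume $n\ge m$. Let $\pi_1,\ldots,\pi_m$ be the variables with the largest $\|\partial_iF\|_1$, and let $F^\circ$ be the average of $F$ over all other variables.

Let $X$ be the Walsh weight of $F-F^\circ$ on degrees at most $\kappa^2$. The $(4/3,2)$-hypercontractive inequality \cite[Chapter 9]{OD14} and $\|u\|_{4/3}\le\|u\|_1^{2/3}\|u\|_4^{1/3}$ give
$$X\le3^{\kappa^2}\sum_{i\notin\pi}\|\partial_iF\|_{4/3}^2\lesssim3^{\kappa^2}m^{-1/3}\|F\|_4^{2/3}\Inf(F)^{4/3}.$$
Take the geometric mean with $X\le\|F\|_4^2$ and apply H\"older's inequality. This yields $\E X\lesssim3^{\kappa^2/2}m^{-1/6}\kappa^{2/3}\lesssim2^{-\kappa}$. The higher degrees have expected weight at most $(1+1/\kappa)^{-\kappa^2}\le2^{-\kappa}$. Hence $\E\|F-F^\circ\|_2^2\lesssim2^{-\kappa}$.

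Let $h_1,\ldots,h_m$ be independent and uniform on $\{1,\ldots,m^2\}$. We obtain $F'\in\F_\kappa$ from $F^\circ$ by renaming $\pi_i$ as $(i,h_i)$, among $m^3=n_\kappa$ variables. Let $G$ be the output of the channel of rate $R$ for $F'$. Let $\mathcal H$ consist of the $m^2$ variables $v$ with the largest $\|\partial_vG\|_2$, and put $\mathcal J=\{i:(i,h_i)\in\mathcal H\}$. If $h$ were independent of $G$, we would have $\E e^{|\mathcal J|}\le e^{e-1}$. Since $\MI(h;G)\le R$, the variational formula for relative entropy gives $\E|\mathcal J|\le R+2$.

First average $G$ over all variables other than the $(i,h_i)$. This does not increase its distance from $F'$. Then average also over the $(i,h_i)$ with $i\notin\mathcal J$. In expected squared norm this costs at most $m\cdot m^{-2}\E\sum_v\|\partial_vG\|_2^2\le\kappa/m$. Restoring the original names gives a function $G^\circ$ with
$$\E\|F-G^\circ\|_2^2\le D_{F'}(R)+C2^{-\kappa/2}.$$
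It is determined by $G$ and the list $(i,h_i,\pi_i)_{i\in\mathcal J}$. Therefore $\MI(F;G^\circ)\le R+(R+3)\log(m^3n+1)$.
\end{proof}

\begin{lemma}\label{rate}
If $F\in\F_\kappa$ has $n$ variables, then for all $t>0$
$$D_F\big(C2^t(\kappa^2+\log n)\big)\lesssim(\kappa/t)^6+2^{-\kappa/2}.$$
\end{lemma}
\begin{proof}
The classes $\F_\kappa$ increase with $\kappa$, so we may let $\kappa$ be a power of two. Put
$$\Psi(F)=\Big(\int_0^\infty6t^5D_F(2^t)\,dt\Big)^{1/6},$$
and let $\psi_\kappa$ be the supremum of $\Psi(F)$ over $F\in\F_\kappa$ with $n_\kappa$ variables. We have $D_F(2^t)\le(\Psi(F)/t)^6$. By Lemma \ref{few} it thus suffices to show $\psi_\kappa\lesssim\kappa$.

Let $F\in\F_\kappa$ have $n_\kappa$ variables. It has at most $2^{t/2}$ coefficients of degree at most $t/(74\kappa^2)$. Adding isotropic Gaussian noise of total variance $2^{-t/2}$ to them, and rounding, defines a channel of rate at most $2^t$. Hence
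\begin{equation}\label{crude}
D_F(2^t)\lesssim2^{-t/(74\kappa^3)} .
\end{equation}
In particular $\psi_1<\infty$. It remains to prove, for $\kappa\ge2$,
\begin{equation}\label{rec}
\Psi(F)\le2\psi_{\kappa/2}+C\log\kappa ,
\end{equation}
because $\sum(\log\kappa)/\kappa$ converges over the powers of two.

\emph{Rows and columns.} Let $\omega$ split the variables into two classes by independent fair coins, and write points as $(x,y)$ accordingly. For uniform $x$ the row $F(x,\cdot)$, regarded as a random function of all $n_\kappa$ variables, lies in $\F_{\kappa/2}$. Indeed, its expected influence is halved, and $\frac12+\frac12(1+2/\kappa)=1+1/\kappa$. A random column has the same law. Let $F'$ be the function that Lemma \ref{few} assigns to this law, so that $\Psi(F')\le\psi_{\kappa/2}$.

Put $T_0=\kappa^4$. For $\beta=0,\ldots,T_0$ we obtain a channel for rows with rate $\lesssim\kappa^22^\beta$ and error at most
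$$e_\beta=D_{F'}(2^\beta)+C2^{-\kappa/4}.$$
We average its output over the $x$-variables, on which the row does not depend. Running the channel independently on every row gives a random function $p_\beta(x,y)$. Independent runs on the columns give $q_\alpha(x,y)$. In the Hilbert space of random functions, with inner product $\E\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, we have $\|F-p_\beta\|^2\le e_\beta$ and $\|F-q_\alpha\|^2\le e_\alpha$. The fourth moments of $p_\beta$ and $q_\alpha$ are at most $1$.

\emph{Decorrelation.} Given $(F,\omega)$, generate independent observations $Z_1,Z_2,\ldots$ as follows. An observation consists of a uniform $x$ and, for each $\beta$ independently with probability $2^{-\beta}$, of a fresh output of channel $\beta$ on the row at $x$, labelled by $\beta$. Conditional independence gives
\begin{equation}\label{cost}
\MI(F;\omega,Z_{\le s})\lesssim s\kappa^6 .
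\end{equation}
Let $U_\beta=(x,p_\beta(x,\cdot))$ and $V_\alpha=(y,q_\alpha(\cdot,y))$ for a fresh uniform point $(x,y)$. With probability $2^{-\beta}$ the observation $Z_{s+1}$ contains a copy of $U_\beta$. By the chain rule,
\begin{align*}
\sum_s\MI(U_\beta;V_\alpha\mid\omega,Z_{\le s})&\le2^\beta\sum_s\MI(Z_{s+1};V_\alpha\mid\omega,Z_{\le s})\\
&\le2^\beta\MI(F;V_\alpha\mid\omega)\lesssim\kappa^22^{\alpha+\beta}.
\end{align*}
For $0\le T\le T_0$ the sum of these bounds over $\alpha+\beta\le T$ is $\lesssim\kappa^62^T$. So there is $s_T\in[\kappa^{120}2^T,\kappa^{120}2^{T+1})$ such that $\mathcal G_T=\sigma(\omega,Z_{\le s_T})$ satisfies $\MI(U_\beta;V_\alpha\mid\mathcal G_T)\lesssim\kappa^{-114}$ whenever $\alpha+\beta\le T$.

Let $E_T$ denote conditional expectation given $\mathcal G_T$. Then $\E\langle p_\beta,(1-E_T)q_\alpha\rangle$ is the expected covariance of $p_\beta(x,y)$ and $q_\alpha(x,y)$ given $\mathcal G_T,x,y$. A covariance is the integral of the product against the difference between the joint law and the product law. By the Cauchy--Schwarz inequality, the fourth moment bounds and Pinsker's inequality, our expected covariance is therefore $\lesssim\MI(U_\beta;V_\alpha\mid\mathcal G_T)^{1/4}$ in absolute value.

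Put $P_T=E_{T+1}-E_T$ for $T<T_0$ and $P_{T_0}=1-E_{T_0}$. These are mutually orthogonal projections, and we have shown
$$|\E\langle P_Tp_\beta,P_Tq_{T-\beta}\rangle|\lesssim\kappa^{-28},\qquad0\le\beta\le T\le T_0 .$$

\emph{Summation.} The identity $\|u-p\|^2+\|u-q\|^2=\|u\|^2+\|u-p-q\|^2-2\E\langle p,q\rangle$ now gives
$$a_T:=\|P_TF\|^2\le\|P_T(F-p_\beta)\|^2+\|P_T(F-q_{T-\beta})\|^2+C\kappa^{-28}.$$
Let $w_\beta=\beta^6-(\beta-1)_+^6$. Multiply by $\min\{w_\beta,w_{T-\beta}\}$ and sum over $\beta$ and $T$. For fixed $T$ these multipliers add up to at least $2^{-5}(T-1)_+^6$. Hence
$$\sum_Ta_T(T-1)_+^6\le2^6\sum_\beta w_\beta e_\beta+C\le(2\Psi(F'))^6+C .$$
Let $\Theta$ be a random variable with $\Prob(\Theta=T)=a_T$ for $1\le T\le T_0$ and the remaining mass at $0$. Then $\|\Theta\|_6\le2\psi_{\kappa/2}+C$. By \eqref{cost},
$$D_F(C\kappa^{126}2^T)\le\|F-E_TF\|^2\le\Prob(\Theta\ge T).$$
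Thus $D_F(2^t)\le\Prob(\Theta+C\log\kappa>t)$ for $t\le T_0$. By \eqref{crude}, the range $t>T_0$ contributes at most $C$ to $\Psi(F)^6$. Minkowski's inequality yields \eqref{rec}.
\end{proof}

Let $\mathcal V(\kappa,\eta)$ be the set of all $v:\{0,1\}^n\to[0,1]$ with $Q_\kappa(v)\le\eta$ and $\Inf(v)\le\eta\kappa$.

\begin{corollary}\label{net}
Let $1\le\kappa\le t\le\kappa^2$ and $0<\eta\le1$. Then $\mathcal V(\kappa,\eta)$ has an $\epsilon$-net in $L^2$ with $\epsilon^2\lesssim\eta(\kappa/t)^6$ whose cardinality has logarithm $\lesssim\eta^{-1}t^82^t\log(2n)$.
\end{corollary}
\begin{proof}
Put $\xi=(\kappa/t)^6\gtrsim2^{-\kappa/2}$ and $r=\lfloor1/\eta\rfloor$. Let $V$ be uniform on an $\epsilon$-separated subset of $\mathcal V(\kappa,\eta)$. With independent uniform signs $\sigma_a$ and points $z_a\in\{0,1\}^n$ define
$$F(z)=\frac12\sum_{a=1}^r\sigma_aV(z\oplus z_a).$$
Then $\E\|F\|_4^4\le(r\eta+3r^2\eta^2)/16$ and $\Inf(F)\le\kappa$. Also $\widehat F(S)=M(S)\widehat V(S)/2$, where $M$ is independent of $V$, $|M(S)|\le r$ and $\E M(S)^2=r$. So $F\in\F_\kappa$.

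Let $G$ be the approximation of $F$ from Lemma \ref{rate}, and define $V'$ by $\widehat{V'}(S)=2M(S)\widehat G(S)/r$. Then $\E\|V'\|_2^2\le4$ and $\MI(V;V')\le\MI(V;G\mid M)\le\MI(F;G)$. The Cauchy--Schwarz inequality, applied to each coefficient, gives
$$\E\big\|\E[V'\mid V]-V\big\|_2^2\le\frac4r\E\|G-F\|_2^2\lesssim\eta\xi .$$
Let $\overline V$ be the average of $\lceil1/(\eta\xi)\rceil$ copies of $V'$ that are independent given $V$. Then $\E\|\overline V-V\|_2^2\le C\eta\xi$ and $\MI(V;\overline V)\lesssim\eta^{-1}t^82^t\log(2n)$. If $\epsilon^2=16C\eta\xi$, we can recover $V$ from $\overline V$ with probability at least $3/4$. Fano's inequality now bounds the size of the separated set, and a maximal such set is a net.
\end{proof}

\subsection{One-Sided Smoothing}

Divide $[0,1]$ into $m$ intervals with lengths $\alpha_c$ proportional to $\min\{c,m+1-c\}^2$, $c=1,\ldots,m$. The normalizing sum is at least $m^3/16$. With $\alpha_0=0$ we therefore have
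\begin{equation}\label{mesh}
\max_c\alpha_c\lesssim\frac1m,\qquad\alpha_m+\sum_c\frac{(\alpha_c-\alpha_{c-1})^2}{\alpha_c}\lesssim\frac1{m^2}.
\end{equation}
The $m^d$ products of these intervals are called \emph{boxes}. Suppose that each interval is cut into $2^\ell$ equal parts, and let $x^-$ and $x^+$ be the lower and upper corners of the sub-box containing $x$. The lengths form a unimodal sequence. So for uniform $x$ the laws of $x_i^-$ and $x_i^+$ have total variation distance $2^{-\ell}\max_c\alpha_c$. Hence, for $f\in\M_d$,
\begin{equation}\label{corner}
\int\big(f(x^+)-f(x^-)\big)\,dx\lesssim2^{-\ell}d/m .
\end{equation}

Take $\ell=d$ and put $f^+(x)=f(x^+)$. On each box, $f^+$ is a nondecreasing function of $n=d^2$ bits, namely the first $d$ binary digits of each local coordinate. Let $U_t$ be the Markov semigroup that sets each of these bits to $1$, independently with probability $1-e^{-t}$. Then $f\le U_tf^+\le1$, and $U_tf^+$ is nondecreasing in $t$. We write $\langle u\rangle$ for the mean of $u$ on a box, and we also compute $\Inf$ and $Q_\kappa$ box by box.

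\begin{lemma}\label{smooth}
Let $f\in\M_d$ and $t>0$.
\begin{itemize}
\item[(i)] $I(U_tf^+-f)\lesssim(t+1/d)\sqrt d/m$.
\item[(ii)] $\Inf(U_tf^+)=\frac{d}{dt}\langle U_tf^+\rangle$.
\item[(iii)] $Q_{1/t}(U_tw)\le\langle U_tw\rangle$ for every $w:\{0,1\}^n\to[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), it suffices by \eqref{corner} to bound $I(U_tf^+-f^+)$. We modify the digits in the order $\ell=d,d-1,\ldots,1$. When the $\ell$-th digits are treated, fix all finer ones. Then $f^+$ is a nondecreasing function on a product grid whose points have the masses $\alpha_c2^{-\ell}$ on each axis.

Setting the $\ell$-th digit to $1$ moves a coordinate up by at most one grid step. So it is dominated by moving each coordinate one step up with probability $1-e^{-t}$, unless it is already at the top. By \eqref{mesh}, the new marginal has $\chi^2$-divergence $\lesssim t^22^{-\ell}/m^2$ from the old one. By Pinsker's inequality for the product measures, the mean of $f^+$ grows by at most $Ct\sqrt d\,2^{-\ell/2}/m$. Now sum over $\ell$.

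For (ii), the generator of $U_t$ maps $u$ to $\sum_i(u|_{z_i=1}-u)$. If $u$ is nondecreasing in every bit, as $U_tf^+$ is, this has mean $\Inf(u)$.

For (iii), let $R$ be the random set of bits that are set to $1$. Let $w_R$ be the corresponding restriction of $w$, and let $\Pi_R$ average over the bits in $R$. For any $\varphi$,
$$\langle U_tw,\varphi\rangle=\E\langle w_R,\Pi_R\varphi\rangle\le\langle U_t(w^2)\rangle^{1/2}\Big(\sum_Se^{-t|S|}\widehat\varphi(S)^2\Big)^{1/2}.$$
The claim follows by duality, since $w^2\le w$ and $1+t\le e^t$.
\end{proof}

\subsection{Control Variate and Sampling Density}

\begin{lemma}\label{stage}
Let $m,L\in\mathbb N$ with $\sqrt d\le L\le d$, and suppose that $m=1$ or $L=d$. Put $\eta=\sqrt d/(mL)$. From at most $m^d80^L$ nonadaptive random values of $f\in\M_d$ one can compute step functions $g$ and $0\le q\le8$ such that, with $0/0=0$,
$$\E\Big(I(q)+I\big((f-g)^2/q\big)\Big)^2\lesssim\eta^2 .$$
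\end{lemma}
\begin{proof}
First let $f$ take only the values $0$ and $1$. Evaluating $f$ at the two extreme corners of each box, we find the union $A$ of the boxes on which $f$ is not constant. Outside $A$ we put $g=f$ and $q=0$.

Let $J=\lfloor\log_2(L/\sqrt d)\rfloor$, and put $\kappa_j=2^{-j}L\ge\sqrt d$ and $t_j=1/\kappa_j$ for $0\le j\le J$. By \eqref{corner} we have $|A|\lesssim\min\{1,d/m\}$. In both cases $m=1$ and $L=d$ this implies
\begin{equation}\label{sizeA}
|A|\lesssim8^J\eta .
\end{equation}

\emph{Enclosing functions.} Define
$$u_j=\int_1^2U_{st_j}f^+\,ds .$$
Then $f\le u_j\le1$, and $I(u_j-f)\lesssim2^j\eta$ by Lemma \ref{smooth}(i). Let $v_j=u_{j+1}-u_j$ for $j<J$ and $v_J=1-u_J$. On each box put $\eta_j=\langle U_{4t_j}f^+-U_{t_j}f^+\rangle$ for $j<J$ and $\eta_J=1$. Each $v_j$ has the form $U_{t_j}w$ with $0\le w\le1$. So Lemma \ref{smooth}(ii) and (iii) give $v_j\in\mathcal V(\kappa_j,\eta_j)$. Moreover, $I(\eta_j)\lesssim2^j\eta$ for $j<J$.

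For each $i$ take the union of the nets of Corollary \ref{net} for the classes $\mathcal V(\kappa_i,2^{-a})$, $a=0,\ldots,L$, with $t=L$. Let $\mathcal N_j$ consist of all functions $1-\sum_{i=j}^Jv_i'$, clipped to $[0,1]$, where $v_i'$ lies in the $i$-th union. Since $d\le L^2$, we have $\log|\mathcal N_j|\lesssim5^L$. On each box $v_i$ is approximated with squared error $\lesssim(\eta_i+2^{-L})2^{-6i}$. Let $u_j^*$ be the boxwise best approximation of $u_j$ from $\mathcal N_j$. By Minkowski's inequality and $2^{-L}\lesssim2^{-6J}$,
$$\int_A(u_j^*-u_j)^2\lesssim2^{-5j}\eta+2^{-6J}|A| .$$

\emph{Estimation.} In each box and for each $j$ draw $20^L$ independent pairs $(z,f^+(z'))$. Here $z$ is uniform, and $z'$ arises from $z$ by running the process $U$ for a uniform time in $[t_j,2t_j]$. Thus $\E[f^+(z')\mid z]=u_j(z)$. Let $\tilde u_j$ be the least squares fit from $\mathcal N_j$.

On each box $\langle(\tilde u_j-u_j)^2\rangle\le\langle(u_j^*-u_j)^2\rangle+2\zeta$, where $\zeta$ is the largest deviation between empirical and expected square loss over $\mathcal N_j$. Hoeffding's inequality and a union bound give $\E\zeta^2\lesssim5^L/20^L=4^{-L}$.

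By reflection, using lower corners and setting bits to $0$, we obtain functions $0\le l_j\le f$ with $I(f-l_j)\lesssim2^j\eta$ and estimates $\tilde l_j$. In total we have used at most $m^d(2+2(J+1)20^L)\le m^d80^L$ function values. By \eqref{sizeA},
\begin{equation}\label{Yj}
Y_j:=\int_A\big((\tilde u_j-u_j)^2+(\tilde l_j-l_j)^2\big)\quad\text{satisfies}\quad(\E Y_j^2)^{1/2}\lesssim(2^{-5j}+8^{-J})\eta .
\end{equation}

\emph{Verdicts.} At $x\in A$, level $j$ gives the verdict $0$ if $\tilde u_j(x)<1/2$. Otherwise it gives the verdict $1$ if $\tilde l_j(x)>1/2$, and else it abstains. Note that $f(x)=1$ forces $u_j(x)=1$, and $f(x)=0$ forces $l_j(x)=0$. Hence level $j$ is wrong on a set of volume at most $4Y_j$. Where it abstains, $\tilde u_j$ or $\tilde l_j$ differs from $f$ by at least $1/2$. This set has volume $\lesssim Y_j+2^j\eta$.

Let $j(x)$ be the largest level with a verdict, let $g(x)$ be this verdict, and put $q(x)=8^{-j(x)}$. If all levels abstain, put $j(x)=-1$ and $g(x)=0$. If $j(x)<J$, then level $j(x)+1$ abstains. Therefore
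$$I(q)\lesssim8^{-J}|A|+\sum_j8^{-j}(Y_j+2^j\eta),\qquad I\big((f-g)^2/q\big)\lesssim\eta+\sum_j8^jY_j .$$
The claim for $\{0,1\}$-valued $f$ follows from \eqref{sizeA} and \eqref{Yj}.

For general $f$ we pass to level sets, as in \cite{Kun19}. The nodes do not depend on $f$, so the same values yield $g_s$ and $q_s$ for every $f_s=\one_{\{f>s\}}$, $0\le s<1$. Put $g=\int_0^1g_s\,ds$ and $q=\int_0^1q_s\,ds$. The Cauchy--Schwarz inequality gives $(f-g)^2\le q\int_0^1(f_s-g_s)^2/q_s\,ds$, and Minkowski's inequality completes the proof.
\end{proof}

\begin{theorem}\label{GenUp}
We have $e_{\rm non}^2\lesssim\gamma_*/N$ and $e_{\rm ada}^2\lesssim\gamma_*^2/N$. Both bounds are attained by unbiased algorithms, the second one with two rounds of function evaluations.
\end{theorem}
\begin{proof}
If $N/2\ge80^d$, take $L=d$ and $m=\lfloor(N/2)^{1/d}/80\rfloor$. Otherwise $k_*\lesssim\log N$, and we take $m=1$ and $L=\lfloor\log_{80}(N/2)\rfloor$. If $L<\sqrt d$, then $\gamma_*\gtrsim1$ and MC suffices. In all other cases Lemma \ref{stage} applies with at most $N/2$ function values and $\eta\lesssim\gamma_*$.

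Let $N'=\lceil N/2\rceil$. The nonadaptive algorithm returns $I(g)$ plus the MC estimate of $I(f-g)$ from $N'$ fresh uniform points. Its variance is at most $\E I((f-g)^2)/N'\lesssim\eta/N$, since $q\le8$.

The adaptive algorithm draws $N'$ independent points $p_j$ with density $q/I(q)$ and returns
$$I(g)+\frac{I(q)}{N'}\sum_j\frac{f(p_j)-g(p_j)}{q(p_j)} .$$
If $I(q)=0$, it returns $I(g)=I(f)$. Its variance is at most
$$\frac1{N'}\E\Big[I(q)\,I\big((f-g)^2/q\big)\Big]\lesssim\frac{\eta^2}N .\qquad\qedhere$$
\end{proof}

\section{Minimal Randomness of the Generating Vector}

Wnuk and Gnewuch observed that fixing the generating vector may destroy pairwise negative dependence. Theorem \ref{LatUp} shows that a moderate restriction of this vector is useful. We close by showing that a severe restriction loses even the MC order.

\begin{proposition}
Let $d\ge2$ and let $N\ge5$ be prime. If the generating vector of an RSJ rank-1 lattice takes at most $R$ values, then $\Var(\mu f)\gtrsim1/(Rk^2)$ for some $f\in\M_d$.
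\end{proposition}
\begin{proof}
Some vector $g$ has probability at least $1/R$. Since $B(k+1)>N$, two distinct vectors in $\mathbb N_0^d$ with coordinate sum at most $k+1$ have the same inner product with $g$ modulo $N$. Their difference $h\in\Z^d$ satisfies $h\cdot g\equiv0$ and $|h|_1\le2k+2$. Its entries have absolute value at most $k+1<N$, so at least two of them are nonzero modulo $N$. Let $f$ be the step function with cell values
$$F(y)=\frac{\sum_i|h_i|y_i}{2N|h|_1}+\frac{1+\sin(2\pi h\cdot y/N)}{4\pi|h|_1},$$
where $|h_i|$ is now the ordinary absolute value. The first term grows in each coordinate at least as fast as the second can decrease, so $f\in\M_d$. The first term has only frequencies on the coordinate axes. Hence $|\widehat F(h)|=1/(8\pi|h|_1)$, and \eqref{var} gives the claim.
\end{proof}

For $N\le2^d$ we have $k\le1+\log_2N$. In this range every fixed generating vector has worst-case variance $\gtrsim(\log N)^{-2}$ on $\M_d$, and $R\gtrsim N/(\log N)^2$ vectors are needed to reach the order $1/N$.

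\end{document}
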